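\documentclass[9pt,journal,twocolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\newcommand{\carre}{\hfill $\blacksquare$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Nonlinear Laplacian Dynamics with Odd Tempered Couplings:\\
A Dichotomy for Global Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study consensus networks whose nodes interact through a function $f$ of their state differences and receive unconstrained inputs at a set of control nodes. The graph is any nonnegatively weighted digraph whose nodes are reachable from the control nodes. The function $f$ is odd, locally Lipschitz, and tempered, meaning that $|f'(t)|\le c(1+|f(t)|/t)$ for almost all $t\ge1$. This covers every odd function that is globally Lipschitz or polynomial. We determine exactly when any state can be steered to any other in a prescribed time. If $f(t)-\kappa t$ is bounded for some $\kappa$, the answer is the Kalman test for the linear network with gain $\kappa$. For every other such $f$, the network is controllable if and only if it has no nontrivial almost equitable partition with the control nodes as singleton cells. Thus the partition condition, which is only necessary for linear networks, becomes exact on all graphs under a deviation from linearity as small as a logarithm. In this second regime, an unweighted tree is controllable exactly when its symmetries are broken, three control nodes suffice for every unweighted 3-connected planar graph, and almost every graph is controllable from each of its nodes.
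\end{abstract}

\section{Introduction}

A central aim of network control is to read the controllability of a system from its graph. The standard test case is the leader-follower consensus network, in which a few nodes receive inputs and the others move toward their neighbors \cite{tanner,rahmani}. For the linear protocol, the work on this question falls into two groups.

The first group treats arbitrary graphs and identifies obstructions. An automorphism fixing the control nodes prevents controllability \cite{rahmani}. More generally, so does a nontrivial almost equitable partition in which the control nodes are singletons \cite{egerstedt,zhang,aguilar17}. The converse fails, because a Laplacian eigenvector can vanish on the control nodes when no such partition is present. The second group obtains exact conditions by restricting the graph, for instance to paths and cycles \cite{parlangeli}. In particular, Mousavi, Haeri, and Mesbahi \cite{mousavi} proved that a connected cograph is controllable as soon as the symmetries between its sibling nodes are broken. They also stressed that this sufficiency depends on the structure of cographs and is false for general graphs. This raises the question of where, if anywhere, removing the visible obstructions is enough on \emph{every} graph.

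We answer this question by varying the protocol instead of the graph. For nonlinear protocols, the known obstructions persist: symmetries destroy controllability \cite{aguilar14,hudoba}, and almost equitable partitions define invariant subspaces \cite{neuberger}. Symmetries and repeated Laplacian eigenvalues also rule out local flatness at synchronized equilibria \cite{zelazo}. In the positive direction, there are Lie rank conditions for oscillator networks with inequivalent polynomial potentials \cite{cuneo}, and controllability results for generic families of equivariant vector fields \cite{agrachev-letrouit}. We are not aware of a necessary and sufficient graph condition for the global controllability of a given nonlinear consensus protocol on arbitrary graphs.

Our main contribution, Theorem~\ref{main} in \S\ref{sec-main}, settles this problem for all odd, locally Lipschitz couplings that satisfy the growth condition (\ref{tempered}), with unconstrained inputs. There are only two regimes. If the coupling stays within a bounded distance of a linear function, the network is controllable exactly when the corresponding linear network is. For all other couplings in this class, the almost equitable partition is the only obstruction, and it describes the reachable set from the origin exactly. No eigenvector enters the condition, and no smoothness or genericity is assumed. An example shows that the growth condition cannot be dropped. We then show that the sibling criterion of \cite{mousavi} holds for every unbounded coupling in the class, and we treat trees, planar graphs, and random graphs in the second regime.

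The proof has two ingredients. In \S\ref{sec-fast}, we study the directions in which an odd system can be moved almost instantly. This follows the saturation method of Jurdjevic and Kupka for polynomial systems \cite{jk}, with the degree argument used in \cite{agrachev-sarychev,ghm} to pass from approximate to exact steering. It also yields a Kalman-type criterion for all odd, globally Lipschitz systems. In \S\ref{sec-ineq}, we analyze the functional inequality that the coupling must satisfy when no further direction can be gained. Here we use the doubling argument of Hyers \cite{hyers} and a theorem of Whitney \cite{whitney}. This inequality is what separates the two regimes.

\section{Preliminaries}

\emph{Notation:} We write $|\cdot|$ for the Euclidean norm, $e_i$ for the $i$th unit vector, and $\one_C\in\R^n$ for the indicator vector of $C\subseteq\{1,\ldots,n\}$. The entrywise product of two vectors is $x\circ y$, and $x^p$ is the entrywise power, with $x^0$ the vector of ones. The column space of $B$ is $\im B$. The flow of a vector field $F$ is $e^{tF}$. For a function $f$ on $\R$, we set $\Delta_hf(t)=f(t+h)-f(t)$.

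\emph{Graph:} A graph has node set $V=\{1,\ldots,n\}$ and weights $a_{ij}\ge0$, with $a_{ii}=0$. If $a_{ij}>0$, there is an edge from $j$ to $i$. The Laplacian $L$ is given by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. For $C\subseteq V$, we put $d_C(i)=\sum_{j\in C}a_{ij}$. We fix a nonempty set $S=\{s_1,\ldots,s_m\}$ of \emph{control nodes}. Throughout, every node is assumed to be reachable from $S$ by a directed path; unreachable nodes would evolve independently of the inputs.

\subsection{Almost Equitable Partitions}

A partition $\pi$ of $V$ is \emph{almost equitable} if, for any two distinct cells $C$ and $D$, the function $d_C$ is constant on $D$. We call it \emph{admissible} if, in addition, every control node is a singleton cell. The partition into singletons is always admissible and is called \emph{trivial}. We denote by $X_\pi\subseteq\R^n$ the space of vectors that are constant on each cell.

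There is a coarsest admissible partition $\pi_*$, which can be found in polynomial time. Start with the control nodes as singletons and all other nodes in one cell. As long as some $d_C$ is nonconstant on a cell $D\ne C$, split $D$ according to its values. By induction, every admissible partition refines each partition produced in this way. The process stops at $\pi_*$ after fewer than $n$ splits.

\subsection{Coupling Functions}

We call $f:\R\to\R$ \emph{tempered} if it is odd and locally Lipschitz and, for some constant $c$,
\begin{equation}
|f'(t)|\le c\Big(1+\frac{|f(t)|}{t}\Big)\quad\text{for almost all } t\ge1.
\label{tempered}
\end{equation}
We call it \emph{near-linear} if $f(t)-\kappa t$ is bounded on $\R$ for some $\kappa\in\R$, its \emph{slope}.

\emph{Example:} All odd, globally Lipschitz functions and all odd polynomials are tempered, as are $|t|^{q-1}t$ for $q\ge1$ and $t\log(1+|t|)$. The functions $\sin t$ and $t+\tanh t$ are near-linear. The functions $t^3$, $\operatorname{arsinh}t$, and $t+\varepsilon\operatorname{arsinh}t$ with $\varepsilon\neq0$ are not.

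For a tempered $f$, let $\mu(t)=1+|f(t)|/t$ for $t\ge1$. By (\ref{tempered}), $|\mu'|\le(c+1)\mu/t$ almost everywhere. Hence
\begin{equation}
\mu(t)\le2^{c+1}\mu(s)\quad\text{for }1\le s\le t\le2s.
\label{mu}
\end{equation}
For $R\ge0$, let $\Lambda(R)$ be the maximum of $\mu$ on $[1,\max(R,1)]$. Then $\Lambda\ge1$ is nondecreasing, and (\ref{tempered}) and (\ref{mu}) give
\begin{equation}
\Lambda(2R)\le2^{c+1}\Lambda(R),\qquad \operatorname{Lip}(f;[-R,R])=O(\Lambda(R)).
\label{Lambda}
\end{equation}
Thus a constant factor in the argument of $\Lambda$ changes its value by at most a constant factor. We use this without further mention.

\subsection{Problem Formulation}

We consider the network
\begin{equation}
\dot x=F(x)+Bu,\qquad F_i(x)=\sum_ja_{ij}f(x_j-x_i),
\label{sys}
\end{equation}
where $B=[e_{s_1},\ldots,e_{s_m}]$. An input is any bounded measurable function with values in $\R^m$; no bound is prescribed in advance. The choice $f(t)=t$ gives the linear dynamics $\dot x=-Lx+Bu$. The system is \emph{controllable in time $T>0$} if, for all $x^0,x^1\in\R^n$, some input produces a solution on $[0,T]$ with $x(0)=x^0$ and $x(T)=x^1$. Our goal is to decide this property from the graph and from $f$. The following obstruction is known \cite{zhang,neuberger}.

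\begin{pro}
Let $f$ be odd and locally Lipschitz, and let $\pi$ be admissible. Then $\im B\subseteq X_\pi$ and $F(X_\pi)\subseteq X_\pi$. Every solution of (\ref{sys}) that starts in $X_\pi$ remains there.
\label{invariant}
\end{pro}

\emph{Proof:} Let $x\in X_\pi$ have the value $x_C$ on the cell $C$. For $i$ in a cell $D$, we have $F_i(x)=\sum_{C\ne D}d_C(i)f(x_C-x_D)$, which is the same for all $i\in D$. Control nodes are singleton cells, so $\im B\subseteq X_\pi$. The last claim follows from uniqueness of solutions. \carre

\section{Fast Subspaces of Odd Systems}\label{sec-fast}

In this section, $F:\R^n\to\R^n$ is an arbitrary odd, locally Lipschitz vector field, $B$ is an arbitrary $n\times m$ matrix, and the system is $\dot x=F(x)+Bu$.

\subsection{Gaining New Directions}

To obtain exact steering later, we move whole families of states at once. Let $\Theta$ be a compact metric space. A \emph{family} is a continuous map $a:\Theta\to\R^n$. A \emph{program} is a finite list of continuous maps $(u_l,t_l):\Theta\to\R^m\times[0,\infty)$. For the parameter $\theta$, it applies the constant input $u_1(\theta)$ for time $t_1(\theta)$, then $u_2(\theta)$ for time $t_2(\theta)$, and so on.

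For families $a,b$ and $\tau\ge0$, we write $a\to_\tau b$ if for each $\varepsilon>0$ there is a program with the following property. For every $\theta$, its duration is at most $\tau+\varepsilon$, and the solution from $a(\theta)$ exists and ends within $\varepsilon$ of $b(\theta)$. This relation obeys two rules.
\begin{enumerate}
\item If $a\to_\tau b$ and $b\to_\sigma b'$, then $a\to_{\tau+\sigma}b'$.
\item If $a\to_{\tau_j}b_j$, where $\tau_j\to\tau$ and $b_j\to b$ uniformly, then $a\to_\tau b$.
\end{enumerate}
Rule 2 is immediate. For Rule 1, choose the second program first. Its end state is a continuous function of the parameter and the initial state, defined on an open set. By compactness, it tolerates a small uniform error in the initial state, and the first program can be chosen with that accuracy.

A subspace $K$ is \emph{fast} if $a\to_0b$ for every $\Theta$ and all families such that $b-a$ takes values in $K$. The space $\im B$ is fast, because the input $U(\theta)/h$, applied for time $h$, moves $a$ to $a+BU+O(h)$. By Rule 1, a sum of fast subspaces is fast. Hence there is a largest fast subspace, and it contains $\im B$. We denote by $\Pi_K$ the orthogonal projection onto $K^\perp$.

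\begin{lem}
Let $K$ be fast. Suppose that there are $k_j\in K$, numbers $R_j\to\infty$, and $v\in\R^n$ such that
\begin{equation}
R_j^{-1}\,\Pi_KF(x+k_j)\to v
\label{dominant}
\end{equation}
uniformly for $x$ in compact sets. Then the line $\R v$ is fast.
\label{gain}
\end{lem}

\emph{Proof:} Write $\Pi=\Pi_K$. We first show that the flow of $\Pi F$ can be imitated. Let $a$ be a family, let $t:\Theta\to[0,\infty)$ be continuous, and assume that $e^{t\Pi F}a$ is defined for every $\theta$. Consider
$$
\Gamma_h(x)=x+\Pi(e^{hF}x-x)=x+h\,\Pi F(x)+O(h^2),
$$
where the error is uniform on compact sets. The map $\Gamma_h$ is the uncontrolled flow for time $h$, followed by a displacement in $K$. Since $K$ is fast, Rule 1 gives $a\to_{\max t}(\Gamma_{t/N})^Na$ for all large $N$. By the convergence of Euler's method, these families tend uniformly to $e^{t\Pi F}a$. Thus, by Rule 2,
\begin{equation}
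a\to_{\max t}e^{t\Pi F}a.
\label{trotter}
\end{equation}

Now let $s:\Theta\to[0,\infty)$ be continuous. Let $b_j(\theta)$ be the value at time $s(\theta)$ of the solution of
$$
\dot y=R_j^{-1}\Pi F(y+k_j),\qquad y(0)=a(\theta).
$$
By (\ref{dominant}), $b_j$ is defined for large $j$ and tends uniformly to $a+sv$. Moreover, $b_j+k_j=e^{(s/R_j)\Pi F}(a+k_j)$. Hence (\ref{trotter}) yields
$$
a\to_0a+k_j\to_{\max s/R_j}b_j+k_j\to_0b_j,
$$
and the two rules give $a\to_0a+sv$. Since $F$ is odd, (\ref{dominant}) also holds for $-k_j$ and $-v$, so that $a\to_0a-sv$. Every continuous real function is a difference of two nonnegative ones, and the claim follows. \carre

\subsection{Exact Steering}

\begin{lem}
Let $K$ be fast, with $\im B\subseteq K$ and $F(K)\subseteq K$. Then, for every $T>0$, any point of $K$ can be steered to any other in time $T$ by a piecewise constant input.
\label{exact}
\end{lem}

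\emph{Proof:} Let $x^0,x^1\in K$, and let $\Theta$ be the closed unit ball of $K$. Take $a(\theta)=x^0$ and $b(\theta)=x^1+\theta$. There is a program of duration less than $T/2$ whose end state $z(\theta)$ satisfies $|z(\theta)-x^1-\theta|\le1$. The map $z$ is continuous, and it takes values in $K$ because $K$ is invariant. Hence $\theta\mapsto\theta+x^1-z(\theta)$ maps $\Theta$ to itself. At a fixed point, which exists by Brouwer's theorem, $z(\theta)=x^1$.

To use exactly time $T$, steer $x^0$ to the origin in this way, wait there with $u=0$, and then steer the origin to $x^1$. \carre

For globally Lipschitz systems, the two lemmas already give a complete criterion. When $F$ is linear, it is Kalman's condition.

\begin{thm}
Let $F$ be odd and globally Lipschitz, and let $T>0$. The system is controllable in time $T$ if and only if there is no proper subspace $K\supseteq\im B$ on which $\Pi_KF$ is bounded.
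\label{lipschitz}
\end{thm}

\emph{Proof:} Suppose that $K\supseteq\im B$ is proper and $|\Pi_KF|\le M$ on $K$. Along any solution, $y=\Pi_Kx$ satisfies $|\dot y|\le M+\operatorname{Lip}(F)|y|$. If $x(0)=0$, then $y(T)$ is bounded independently of the input. Hence the system is not controllable in time $T$.

Conversely, assume that there is no such subspace, and let $K$ be the largest fast subspace. If $K$ is proper, there are $k_j\in K$ with $R_j=|\Pi_KF(k_j)|\to\infty$. Along a subsequence, $\Pi_KF(k_j)/R_j$ tends to a unit vector $v\in K^\perp$. Since $|F(x+k_j)-F(k_j)|\le\operatorname{Lip}(F)|x|$, condition (\ref{dominant}) holds. Lemma~\ref{gain} then contradicts the maximality of $K$. Thus $K=\R^n$, and Lemma~\ref{exact} applies. \carre

\section{A Functional Inequality for the Coupling}\label{sec-ineq}

In this section, $f$ is tempered and not near-linear. We show that translates of $f$ can nearly cancel only when three moment conditions hold. The first step is to compare $\Lambda$ with the deviation of $f$ from linearity,
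$$
\delta(R)=\min_{\kappa\in\R}\ \max_{|t|\le R}|f(t)-\kappa t|.
$$

\begin{lem}
The ratio $\delta(R)/\Lambda(R)$ is unbounded on $R\ge1$.
\label{hyers}
\end{lem}

\emph{Proof:} Assume that $\delta(R)=O(\Lambda(R))$. For $j\ge0$, put
$$
\sigma_j=2^{-j}f(2^j),\qquad M_j=1+\max_{0\le i\le j}|\sigma_i|.
$$
By (\ref{mu}), $\Lambda(2^{j+1})=O(M_j)$. Also, $|f(2^{j+1})-2f(2^j)|\le3\delta(2^{j+1})$. Therefore
\begin{equation}
|\sigma_{j+1}-\sigma_j|=O(2^{-j}M_j).
\label{sigma}
\end{equation}
It follows that $M_{j+1}\le(1+O(2^{-j}))M_j$, so $M_j$ is bounded. Then $\Lambda$ and $\delta$ are bounded, and (\ref{sigma}) shows that $\sigma_j=\kappa+O(2^{-j})$ for some $\kappa$.

Let $\kappa_j$ attain the minimum in $\delta(2^j)$. Then $|\kappa_j-\sigma_j|\le2^{-j}\delta(2^j)$, so $\kappa_j=\kappa+O(2^{-j})$. For $|t|\le2^j$, we obtain
$$
|f(t)-\kappa t|\le\delta(2^j)+2^j|\kappa_j-\kappa|=O(1),
$$
uniformly in $j$. Thus $f$ is near-linear, a contradiction. \carre

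We need the following classical result.

\begin{pro}[\cite{whitney}]
For every $N\ge1$, there is a constant $W_N$ with the following property. If $\varphi$ is continuous on a compact interval $I$ and $|\Delta_h^N\varphi(t)|\le\eta$ whenever $t,t+Nh\in I$, then some polynomial $P$ of degree less than $N$ satisfies $|\varphi-P|\le W_N\eta$ on $I$.
\label{whitney}
\end{pro}

\begin{lem}
Let $b_1,\ldots,b_N$ and $c_1,\ldots,c_N$ be real numbers, and let $\psi:\R\to\R$ be any function. Suppose that, for all $(t,s)\in\R^2$,
\begin{equation}
E(t,s):=\sum_{l=1}^Nc_lf(t-b_ls)+\psi(s)=O(\Lambda(|t|+|s|)).
\label{ineq}
\end{equation}
Then $\sum_lc_lb_l^p=0$ for $p=0,1,2$.
\label{moments}
\end{lem}

\emph{Proof:} Merge terms with equal $b_l$, and discard those with coefficient zero. If no term remains, there is nothing to prove. We may therefore assume that $N\ge1$, the $b_l$ are distinct, and $c_1\ne0$.

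Take successive differences of $E$ along the $N$ vectors
$$
(h,0),\qquad \frac{h}{b_l-b_1}\,(b_l,1),\quad l=2,\ldots,N.
$$
The first difference removes $\psi$, and the $l$th removes the $l$th summand. Each of the vectors increases $t-b_1s$ by $h$. At the point $(t,0)$, the result is thus $c_1\Delta_h^Nf(t)$, and (\ref{ineq}) gives
$$
\Delta_h^Nf(t)=O(\Lambda(|t|+|h|)).
$$
By Proposition~\ref{whitney}, for each $R\ge1$ there is a polynomial $P_R$ of degree less than $N$ with $f=P_R+O(\Lambda(R))$ on $[-R,R]$. Since $f$ is odd, we may replace $P_R$ by its odd part.

The nonlinear part of $P_R$ has some maximum modulus $\beta_R$ on $[-R,R]$, and $\delta(R)\le\beta_R+O(\Lambda(R))$. By Lemma~\ref{hyers}, there is a sequence of radii along which $\beta_R/\Lambda(R)\to\infty$. For these radii, write
$$
P_R(Rt)=\alpha_Rt+\beta_Rq_R(t).
$$
Here $q_R$ is an odd polynomial of degree less than $N$, with no linear term and with maximum modulus one on $[-1,1]$. Passing to a subsequence, $q_R$ converges to a polynomial $q$ with the same properties. In particular, $r=\deg q\ge3$.

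Let $(t,s)$ lie in a small square around the origin, so that $|t-b_ls|\le1$ for all $l$. Substitute the approximation of $f$ into $E(Rt,Rs)-E(0,Rs)$, which is $O(\Lambda(R))$ and does not contain $\psi$. Dividing by $\beta_R$, we find that
$$
\frac{\alpha_R}{\beta_R}\Big(\sum_lc_l\Big)t+\sum_lc_l\big[q(t-b_ls)-q(-b_ls)\big]\to0.
$$
The second sum does not depend on $R$. Hence the coefficient of $t$ in the first term converges, and the second sum equals $\gamma t$ on the square for some constant $\gamma$. Differentiating in $t$ gives the polynomial identity $\sum_lc_lq'(t-b_ls)=\gamma$. Its homogeneous part of degree $r-1\ge2$ reads
$$
\sum_lc_l(t-b_ls)^{r-1}=0.
$$
The coefficients of $t^{r-1-p}s^p$, for $p=0,1,2$, give the claim. \carre

\section{Controllability of Nonlinear Networks}\label{sec-main}

We now return to the network (\ref{sys}). The next result shows that a subspace which is even approximately invariant must come from a partition.

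\begin{pro}
Let $f$ be tempered and not near-linear. Suppose that a subspace $K\supseteq\im B$ satisfies
\begin{equation}
\Pi_KF(k)=O(\Lambda(|k|)),\qquad k\in K.
\label{approx}
\end{equation}
Then $K=X_\pi$ for an admissible partition $\pi$.
\label{rigid}
\end{pro}

\emph{Proof:} Define $\pi$ by placing $i$ and $j$ in the same cell if $k_i=k_j$ for all $k\in K$. Then $K\subseteq X_\pi$. Call a cell $C$ \emph{free} if $\one_C\in K$. Since $\im B\subseteq K$, each control node forms a free singleton cell.

Fix a free cell $C$. Define $w\in\R^n$ by $w_i=d_C(i)$ for $i\notin C$ and $w_i=0$ for $i\in C$. We first claim that
\begin{equation}
w\circ k^p\in K\quad\text{for all }k\in K\text{ and }p=0,1,2.
\label{products}
\end{equation}
Subtracting a multiple of $\one_C$ from $k$ does not change $w\circ k^p$, so we may assume that $k$ vanishes on $C$. Let $\nu\in K^\perp$, and let $\tilde\nu$ be obtained by setting its entries in $C$ to zero. The entries of $\nu$ in $C$ sum to zero, and all vectors of $K$ are constant on $C$. Hence $\tilde\nu\in K^\perp$. Now
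$$
\tilde\nu^TF(t\one_C+sk)=\sum_{i\notin C}\nu_iw_if(t-k_is)+\psi(s),
$$
where $\psi(s)=\sum_{i,j\notin C}\nu_ia_{ij}f(s(k_j-k_i))$. By (\ref{approx}), this expression is $O(\Lambda(|t|+|s|))$. Lemma~\ref{moments} gives $\nu^T(w\circ k^p)=0$. As $\nu\in K^\perp$ was arbitrary, (\ref{products}) follows.

The case $p=0$ shows that $w\in K$, so $d_C$ is constant on every cell other than $C$. Let $\omega$ be a positive value of $w$, and let $W=\{i:w_i=\omega\}$, which is a union of cells. By the case $p=1$, $K$ is invariant under multiplication by any polynomial in $w$, and in particular by $\one_W$. Hence
$$
K_W=\{\one_W\circ k:k\in K\}
$$
is contained in $K$, and it contains $\one_W=\omega^{-1}\one_W\circ w$. Polarizing the case $p=2$ gives $w\circ k\circ k'\in K$ for $k,k'\in K$. Therefore $K_W$ is closed under entrywise products. Some vector of $K_W$ takes distinct values on the distinct cells in $W$. By Lagrange interpolation, $K_W$ then contains the indicator of each of these cells. We conclude that every cell receiving an edge from $C$ is free.

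All nodes are reachable from $S$, so all cells are free and $K=X_\pi$. The constancy of $d_C$ on the other cells now holds for every cell $C$. Thus $\pi$ is admissible. \carre

We can now prove the main result.

\begin{thm}
Consider the network (\ref{sys}) with a tempered coupling $f$, on a nonnegatively weighted digraph whose nodes are all reachable from $S$. Let $T>0$.
\begin{enumerate}
\item If $f$ is near-linear with slope $\kappa$, the network is controllable in time $T$ if and only if the pair $(\kappa L,B)$ is controllable. For bounded $f$, this means that $S=V$.
\item If $f$ is not near-linear, the set of states reachable from the origin at time $T$ is exactly $X_{\pi_*}$. Any two states in $X_{\pi_*}$ can be joined in time $T$ by a piecewise constant input. In particular, the network is controllable in time $T$ if and only if $\pi_*$ is trivial.
\end{enumerate}
\label{main}
\end{thm}

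\emph{Proof:} If $f$ is near-linear, then $\Lambda$ is bounded, so $F$ is globally Lipschitz by (\ref{Lambda}). Moreover, $F(x)+\kappa Lx$ is bounded. Hence $\Pi_KF$ is bounded on a subspace $K$ exactly when $\kappa LK\subseteq K$. A proper subspace of this kind containing $\im B$ exists exactly when $(\kappa L,B)$ is uncontrollable. Part 1 now follows from Theorem~\ref{lipschitz}.

Suppose that $f$ is not near-linear, and let $K$ be the largest fast subspace. We claim that (\ref{approx}) holds. Otherwise, there are $k_j\in K$ such that $R_j=|\Pi_KF(k_j)|$ satisfies $R_j/\Lambda(|k_j|)\to\infty$. In particular, $R_j\to\infty$. Along a subsequence, $\Pi_KF(k_j)/R_j$ tends to a unit vector $v\in K^\perp$. For fixed $\rho$ and $|x|\le\rho$, (\ref{Lambda}) gives
$$
|F(x+k_j)-F(k_j)|=O\big(\rho\,\Lambda(2|k_j|+2\rho)\big)=o(R_j).
$$
Thus (\ref{dominant}) holds, and Lemma~\ref{gain} contradicts the maximality of $K$.

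By Proposition~\ref{rigid}, $K=X_\pi$ for an admissible partition $\pi$. This partition refines $\pi_*$, so $X_{\pi_*}\subseteq K$, and $X_{\pi_*}$ is fast. By Proposition~\ref{invariant} and Lemma~\ref{exact}, any two of its points can be joined in time $T$. By Proposition~\ref{invariant} again, no solution from the origin leaves $X_{\pi_*}$. \carre

\begin{rem}
The sufficiency in part 1 is a case of the classical fact that bounded perturbations preserve the controllability of a linear system \cite{lukes}. For polynomial $f$, the reduction of controllability to invariant subspaces of the leading homogeneous part is in \cite{jk}. The new content of Theorem~\ref{main} is that the relevant subspaces always come from partitions, and that this holds for every tempered coupling that is not near-linear.
\end{rem}

\emph{Example:} Take the unweighted path on nodes $1,\ldots,6$ with $S=\{2\}$. The Laplacian eigenvector $(1,0,-1,-1,0,1)^T$ vanishes at node $2$, so $(L,B)$ is uncontrollable. On the other hand, $\pi_*$ is trivial. The network is therefore not controllable in any time $T$ for $f(t)=t$ or $f(t)=t+\tanh t$. It is controllable in every time $T$ for $f(t)=t+\varepsilon\operatorname{arsinh}t$, however small $\varepsilon\ne0$ may be.

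\emph{Example:} The growth condition cannot be removed. Let $f=\sinh$, and let the control node $3$ be joined to nodes $1$ and $2$ with weights $2$ and $1$. Then $\pi_*$ is trivial. On the plane $x_1-x_2=1$, with $z=x_3-x_1$, we have
\begin{align*}
\dot x_1-\dot x_2&=2\sinh z-\sinh(z+1)\\
&=\tfrac12(2-e)e^z+\tfrac12(e^{-1}-2)e^{-z}<0.
\end{align*}
Hence no state with $x_1-x_2>1$ is reachable from the origin.

The dichotomy extends to agents that move in $\R^d$ and interact along the lines joining them.

\begin{cor}
Theorem~\ref{main} remains true when the node states and inputs lie in $\R^d$ and the coupling is $z\mapsto f(|z|)z/|z|$, with $X_{\pi_*}$ replaced by $X_{\pi_*}\otimes\R^d$.
\end{cor}

\emph{Proof:} The new coupling, taken to be zero at $z=0$, is odd and has Lipschitz constant $O(\Lambda(R))$ on the ball of radius $R$. In the near-linear case, the drift is within a bounded distance of the linear map $-\kappa L\otimes I_d$, and Theorem~\ref{lipschitz} applies as before.

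In the other case, let $K\subseteq\R^n$ be the largest subspace for which $K\otimes\R^d$ is fast. For a unit vector $\xi\in\R^d$, the drift at $k\otimes\xi$ is $F(k)\otimes\xi$. If (\ref{approx}) failed, the vectors $k_j\otimes\xi$, with $k_j$ and $v$ as in the proof of Theorem~\ref{main}, would make the line through $v\otimes\xi$ fast for every $\xi$. This contradicts maximality. The rest of that proof is unchanged, since $X_{\pi_*}\otimes\R^d$ is invariant. \carre

\subsection{Controllability of Particular Classes of Graphs}

In this part, graphs are connected, undirected, and unweighted, and ``controllable'' means controllable in every time $T>0$. Two nodes are \emph{siblings} if they have the same neighbors apart from each other. For a cograph with $n>1$, the main theorem of \cite{mousavi} states that $(L,B)$ is controllable if and only if no two siblings lie outside $S$. On these graphs, the two regimes therefore agree.

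\begin{cor}
Let $f$ be tempered and unbounded. A cograph with $n>1$ is controllable if and only if no two siblings lie outside $S$.
\end{cor}

\emph{Proof:} Two siblings outside $S$, together with singletons, form a nontrivial admissible partition, and Proposition~\ref{invariant} applies. If there is no such pair, $(L,B)$ is controllable by \cite{mousavi}. Then $\pi_*$ is trivial, by Proposition~\ref{invariant} with $f(t)=t$. An unbounded near-linear function has nonzero slope, so both parts of Theorem~\ref{main} give controllability. \carre

In the second regime, the exact criterion reaches far beyond cographs. The graph arguments below are adapted from work on color refinement, notably \cite{kps} for planar graphs and \cite{bes} for random graphs.

\begin{cor}
Let $f$ be tempered and not near-linear.
\begin{enumerate}
\item A tree is controllable if and only if no nontrivial automorphism fixes every control node.
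\item A 3-connected planar graph is controllable from any three consecutive nodes of a face.
\item With probability $1-O(1/n)$, a uniformly random graph on $n$ nodes is connected and is controllable from each single node, for all such $f$ simultaneously.
\end{enumerate}
\label{classes}
\end{cor}

\emph{Proof:} By Theorem~\ref{main}, it suffices to examine $\pi_*$. For $s\in S$, each ball around $s$ is a union of cells. Indeed, if this holds for one ball, then in any cell outside it, either all nodes or none have a neighbor in it.

For part 1, the orbits of an automorphism fixing $S$ pointwise form an admissible partition, which proves necessity. Conversely, suppose that $\pi_*$ is nontrivial, and root the tree at a control node. Nodes in one cell have the same depth. Hence their parents lie in one cell, and they have equally many children in each cell. By induction from the leaves, the subtrees below two nodes of a cell are isomorphic by a map that preserves cells. In a nonsingleton cell of least depth, all nodes have the same parent. Exchanging the subtrees below two of them gives a nontrivial automorphism that preserves cells, and thus fixes the control nodes.

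For part 2, consider the linear map that replaces $x_i$ by $(Lx)_i$ for $i\notin S$ and keeps the other entries. It is injective by the maximum principle, and it preserves $X_{\pi_*}$. It is therefore a bijection of $X_{\pi_*}$. Consequently, every vector with $(Lx)_i=0$ for all $i\notin S$ lies in $X_{\pi_*}$. Adding an edge between two control nodes if necessary, we may assume that $S$ bounds a triangular face; this leaves those equations unchanged. Place $S$ at the corners of a triangle and every other node at the barycenter of its neighbors. By Tutte's theorem \cite{tutte}, this is a plane embedding, so distinct nodes occupy distinct points. Both coordinate vectors lie in $X_{\pi_*}$, and hence $\pi_*$ is trivial.

For part 3, the graph is connected except with exponentially small probability. Fix $S=\{s\}$, let $U$ be the set of neighbors of $s$, and let $W$ consist of the remaining nodes other than $s$. Again up to an exponentially small probability, $|U|,|W|\ge n/3$. Condition on such a set $U$. The sets
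$$
W_r=\{j\in W:d_U(j)\equiv r\ (\mathrm{mod}\ 8)\},\quad 0\le r\le7,
$$
are unions of cells. Fix distinct $i,i'\in U$. Independently for each $j\in W$, the probability that $j$ lies in $W_r$ and is adjacent to exactly one of $i,i'$ is $1/16+o(1)$. Thus each $W_r$ has at least $n/100$ such nodes, except with exponentially small probability. Given these eight sets of nodes, the choices between $i$ and $i'$ are independent fair coin flips, because they do not affect $d_U(j)$.

If $i$ and $i'$ share a cell, then $d_{W_r}(i)=d_{W_r}(i')$ for all $r$. This has probability $O(n^{-1/2})^8=O(n^{-4})$. If all cells in $U$ are singletons, two nodes of $W$ can share a cell only if they have the same neighbors in $U$, an event of probability at most $2^{-n/3}$. A union bound over $s$ and all pairs completes the proof. \carre

\emph{Example:} The line graph of the prism with $2k$ nodes is 4-regular, planar, and 3-connected, and it has $n=3k$ nodes. The kernel of the unsigned incidence matrix of the prism has dimension at least $k$, and it consists of Laplacian eigenvectors of the line graph with eigenvalue $6$. The linear protocol therefore needs at least $n/3$ control nodes. By Corollary~\ref{classes}, three suffice for $f(t)=t+\varepsilon t^3$ with any $\varepsilon\ne0$.

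\section{Conclusions}

We characterized the global controllability of consensus networks with an odd tempered coupling and unconstrained inputs, on arbitrary nonnegatively weighted digraphs. The eigenvector obstructions that make the linear problem difficult survive exactly when the coupling is within a bounded distance of a linear function. For all other tempered couplings, the coarsest admissible partition gives the reachable set from the origin, and controllability can be decided by partition refinement.

Several questions remain open. The construction may use very large inputs and state excursions, and it gives no useful bound on the control cost. Oddness is used to obtain each new direction with both signs, so couplings that are not odd require a different argument. Finally, the example with $f=\sinh$ shows that the partition criterion fails at exponential growth, and the correct graph condition for that regime is not determined here.

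\end{document}
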